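# The Exact Cost of Heterogeneous Effects for Inference of Sample Complier Average Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complier average causal effect (CACE) depends only on the compliers. Existing inference that allows heterogeneous effects nevertheless restricts the outcomes of always-takers and never-takers. We ask how precisely the sample CACE can be estimated without such restrictions. When a fixed fraction of the units comply and their effects are homogeneous, the rate $n^{-1/2}$ is attainable whatever the non-compliers' outcomes are. When effects are heterogeneous, the minimax rate is $n^{-1/4}$, and it is $n^{-1/(4-a)}$ if the non-compliers have a bounded moment of order $a<2$. We find the exact constants in these heterogeneous cases and attain them with a finite closed interval around a smoothed Wald estimator. For unrestricted non-compliers we also find the finite sample order of the minimax error, and attain it with an estimator that uses no bound on the heterogeneity.

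## 1 Introduction

When some units in a randomized experiment do not take their assigned treatment, the usual target is the complier average causal effect (Angrist et al., 1996). If the participants are not a random sample from a larger population, it is natural to average over the compliers who actually took part. This average is the sample CACE.

Li and Ding (2017) construct a confidence set for the sample CACE when all compliers have the same effect. Zhong et al. (2023) remove that assumption and obtain an interval with length of order $n^{-1/2}$ around the Wald estimator. Wang et al. (2020) give sharp bounds on the variance of this estimator, and Aronow et al. (2024) allow arbitrarily weak instruments. These results suggest that heterogeneous effects cost nothing.

Each of them, however, places regularity conditions on the outcomes of all units, including those who do not enter the estimand. Non-compliers choose their own treatment and may be very different from compliers. For example, patients who obtain a drug under either assignment may have far higher medical costs than the rest. Under homogeneous effects, rank methods can handle such long tails (Imbens and Rosenbaum, 2005). Under heterogeneous effects they no longer target an average.

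This paper asks what can be learned when only the compliers are restricted. Suppose that at least $k$ of the $n$ units are compliers, with outcome standard deviation at most $\sigma$ and effect standard deviation at most $h$. Once $k$ exceeds a multiple of $\sqrt n$, we show that the minimax error has order

$$\frac{\sigma\sqrt n}{k}+\left(\frac{\sigma h\sqrt{n-k}}{k}\right)^{1/2}.$$

The second term vanishes under homogeneous effects or full compliance, and otherwise typically dominates. Our main result gives the exact asymptotic constant when $h>0$ is fixed. It also covers moment bounds of every order below two on the non-compliers, and shows that none of them restores the rate $n^{-1/2}$.

Several of our tools come from earlier work. The estimator applies a bounded score (Huber, 1964; Catoni, 2012) to the estimated complier distributions of Imbens and Rubin (1997). Allowing for worst-case bias, and matching the result with a hardest pair of hypotheses, follows Donoho (1994) and Armstrong and Kolesár (2018). Kwon and Sun (2025) use a bound on the variance of effects as a sensitivity parameter in regression models, and note that valid intervals cannot adapt to it. The square root above resembles the error $\sigma\sqrt\epsilon$ for a mean under $\epsilon$-contamination (see Lugosi and Mendelson, 2021). Mirror-image hypotheses appear in work on heavy-tailed means (e.g. van Parys and Zwart, 2026). To our knowledge, the minimax rates for the sample CACE, their dependence on $h$, the exact constants and the least favorable populations are new.

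Section 2 sets up the problem. Section 3 gives the estimator and the confidence interval, and Section 4 establishes their optimality. Section 5 evaluates the formulas for the design of a job training experiment, and Section 6 concludes. Conditions and proofs are in the Supplementary Material.

## 2 Sample Complier Average Causal Effect and Minimax Half-Length

Of $n$ units, $n_1$ are assigned to treatment by complete randomization and $n_0$ to control. We assume throughout that $\pi_z=n_z/n\ge\lambda>0$ for $z=0,1$. Unit $i$ has assignment $Z_i$, potential treatments received $W_i(z)\in\{0,1\}$ and potential outcomes $Y_i(z)$. We observe $Z_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$. Only the assignment is random.

We assume the exclusion restriction, no defiers and at least one complier. The set $\mathcal C$ of compliers consists of the $n_{co}$ units with $W_i(z)=z$. The other $n_{nc}=n-n_{co}$ units form the set $\mathcal N$ of non-compliers, for whom $(W_i,Y_i)$ does not depend on $Z_i$. Write $p_{co}=n_{co}/n$, and let "ave" denote the average over $\mathcal C$. With $\mu_w=\operatorname{ave}Y_i(w)$, the sample CACE is $\tau=\mu_1-\mu_0$.

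Define $b_i(w)=Y_i(w)-\mu_w$ for compliers and $b_i=Y_i-\mu_{W_i}$ for non-compliers. For $0\le a\le2$, let

$$\sigma_{co}^2=\operatorname{ave}\frac{b_i(1)^2+b_i(0)^2}{2},\qquad h_{co}^2=\operatorname{ave}\{b_i(1)-b_i(0)\}^2,\qquad M_a=\sum_{i\in\mathcal N}|b_i|^a,$$

where $M_0=n_{nc}$. Thus $h_{co}$ is the standard deviation of the compliers' individual effects, and $h_{co}\le2\sigma_{co}$. The model of Li and Ding (2017) is $h_{co}=0$.

For an integer $1\le k\le n$, $\sigma>0$ and $0\le h\le2\sigma$, let $\mathcal P$ be the class of finite populations with

$$n_{co}\ge k,\qquad\sigma_{co}\le\sigma,\qquad h_{co}\le h.$$

Let $\mathcal P_a(M)$ be the subclass with $M_a\le M$, so that $\mathcal P_0(n-k)=\mathcal P$.

Fix $\alpha\in(0,1)$, and let $\nu$ be the $1-\alpha/2$ standard normal quantile. The *minimax half-length* $r^*$ of a class is the infimum of those $r$ for which some estimator $T$ satisfies

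$$\Pr(T>\tau+r)\le\alpha/2\quad\text{and}\quad\Pr(T<\tau-r)\le\alpha/2$$

for every population in the class. Our results involve three quantities:

$$R(k,\sigma,h)=\frac{\sigma\sqrt n}{k}+\left(\frac{\sigma h\sqrt{n-k}}{k}\right)^{1/2},\tag{1}$$

$$K=K(\sigma,h)=\begin{cases}h\sqrt{\sigma^2-h^2/4},&h\le\sqrt2\,\sigma,\\ \sigma^2,&h>\sqrt2\,\sigma,\end{cases}\tag{2}$$

$$r_a(k,M)=\left\{\frac{\nu^2(2K)^{2-a}\,n^2M}{n_0n_1k^2}\right\}^{1/(4-a)}.\tag{3}$$

The positive constants $A,A',c,C$ depend only on $\alpha$ and $\lambda$. The last two may change between appearances.

## 3 The Smoothed Wald Estimator

### 3.1 Definition and Error Bounds of the Smoothed Wald Estimator

For observed quantities $Q_i$, let $\widehat\tau_Q$ be their mean among units assigned to treatment minus their mean among units assigned to control. For $L>0$, define

$$\psi_L(y)=\begin{cases}y-y|y|/(2L),&|y|\le L,\\ \operatorname{sign}(y)\,L/2,&|y|>L.\end{cases}$$

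This is the derivative of a smoothed Huber loss (see e.g. Pan et al., 2021). Let $\widehat\mu_w(L)$ be the smallest $t$ for which the difference-in-means of $I(W_i=w)\psi_L(Y_i-t)$ is zero. The *smoothed Wald estimator* is

$$\widehat\tau(L)=\widehat\mu_1(L)-\widehat\mu_0(L).$$

If $\widehat\tau_W>0$, roots exist because the difference-in-means is continuous in $t$ and has limits of opposite signs. If $\widehat\tau_W\le0$, we set all estimates to zero and all intervals to the real line. Replacing $\psi_L$ by the identity gives the Wald estimator $\widehat\tau_Y/\widehat\tau_W$.

Our first result bounds the error without reference to the non-compliers' outcomes.

**Theorem 1.** *There are constants $A\ge1$ and $C$ such that, if $n_{co}\ge A\sqrt n$, then with probability at least $1-\alpha/2$,*

$$|\widehat\tau(L)-\tau|\le\frac{2\sigma_{co}h_{co}}{L}+C\,\frac{L\sqrt{n_{nc}}+\sigma_{co}\sqrt n}{n_{co}}\tag{4}$$

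*simultaneously for all positive $L\ge16\sigma_{co}$.*

The scale $L$ can be chosen by the method of Lepski (1990). Put $\widehat n_{nc}=n(1-\widehat\tau_W)$ and $\widehat\epsilon=(\widehat n_{nc}+1)^{1/2}/(n\widehat\tau_W)$. For each integer $j$, let $I_j$ be the closed interval $\widehat\tau(2^j)\pm A'2^j\widehat\epsilon$. The sets $\bigcap_{j\ge J}I_j$, $J\in\mathbb Z$, are nested. Let $\widetilde\tau$ be the midpoint of the intersection of those that are nonempty, or zero if all are empty.

**Theorem 2.** *There are constants $A'$ and $C$ such that, for every population with $n_{co}\ge A\sqrt n$,*

$$\Pr\{|\widetilde\tau-\tau|\le C\,R(n_{co},\sigma_{co},h_{co})\}\ge1-\alpha.$$

### 3.2 Construction of Confidence Interval Using the Smoothed Wald Estimator

#### 3.2.1 The Approach in Zhong et al. (2023)

Zhong et al. (2023) write the error of the Wald estimator as $\widehat\tau_B/\widehat\tau_W$, where $B_i=Y_i-\tau W_i$, and apply a normal approximation to $\widehat\tau_B$. Their conditions keep $p_{co}$ away from zero and bound the variances of the adjusted potential outcomes over all units. This implies $M_2=O(n)$.

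Without such a bound the Wald estimator can be very inaccurate. Give one never-taker the outcome $y$ and set all other outcomes to zero. The error is then at least $|y|/n$ whenever the estimator is defined. For $k<n$, its worst-case error is therefore infinite over $\mathcal P$, and at least $M^{1/a}/n$ over $\mathcal P_a(M)$ when $a>0$.

#### 3.2.2 A Finite Confidence Interval with Unrestricted Non-compliers

Suppose bounds $\sigma$ and $h>0$ are given. Choose $\theta\in(0,1]$ and a sequence $\gamma_n\to\infty$, which may grow arbitrarily slowly. With residuals $\widehat b_i=Y_i-\widehat\mu_{W_i}(16\sigma)$, define

$$\widehat s(L)^2=\frac{\sum_{i=1}^n\psi_L(\widehat b_i)^2+\gamma_nn\sigma^2}{n_0n_1\widehat\tau_W^2}.$$

The function $L\widehat s(L)$ increases continuously from $0$ to $\infty$. Let $\widehat L$ solve $\theta\nu L\widehat s(L)=K$. We propose the interval

$$\widehat\tau(\widehat L)\pm\widehat r,\qquad\widehat r=K/\widehat L+\nu\widehat s(\widehat L).\tag{5}$$

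The two terms of $\widehat r$ allow for bias and for randomization error. Write $g_n=2\nu\sigma\{\gamma_nn/(n_0n_1)\}^{1/2}/p_{co}$. The next result holds under Condition S1, which concerns only the compliers.

**Theorem 3.** *Under Condition S1, as $n\to\infty$:*

1. *The interval (5) misses $\tau$ on each side with probability at most $\alpha/2+o(1)$.*
2. *For $a=2-2\theta$, we have $\widehat r\le\{1+o_p(1)\}\{r_a(n_{co},M_a)+g_n\}$.*
3. *If $\theta=1$, then also $\widehat r\le\{1+o_p(1)\}\{2\inf_{0\le a\le2}r_a(n_{co},M_a)+g_n\}$.*

Coverage thus holds for every $\theta$, whatever the non-compliers' outcomes are. With $\theta=1$, the interval shortens automatically when those outcomes are well behaved. Under the conditions of Zhong et al. (2023), its length is $O_p\{(\gamma_n/n)^{1/2}\}$.

## 4 The Cost of Heterogeneous Effects

### 4.1 Finite Sample Order of the Minimax Half-Length

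The bound in Theorem 2 cannot be improved over $\mathcal P$.

**Theorem 4.** *Let $\alpha<1/3$. There are constants $A,c,C$ with the following properties.*

1. *If $k\ge A\sqrt n$, then $cR(k,\sigma,h)\le r^*(\mathcal P)\le CR(k,\sigma,h)$.*
2. *Suppose $k\ge A\sqrt n$ and an interval has coverage at least $1-\alpha$ throughout $\mathcal P$. Then at some population in $\mathcal P$ with all individual effects zero, its length is at least $cR(k,\sigma,h)$ with probability at least $1-3\alpha$.*
3. *If $k\le c\sqrt n$, then $r^*(\mathcal P)=\infty$.*

When $k\ge n/2$, the order in part 1 is

$$\frac{\sigma}{\sqrt n}\left(1+\frac h\sigma\sqrt{n-k}\right)^{1/2}.$$

For fixed $h>0$, the rate $n^{-1/2}$ is lost as soon as the number of non-compliers diverges, even if their fraction tends to zero. By part 2, an interval that protects against heterogeneity can pay this cost even when there is none. The point estimator $\widetilde\tau$ does not pay it.

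### 4.2 The Exact Constant

We now state the main result. Condition S2 fixes $\sigma$ and $h>0$. For $a=0$ it takes $M=n-k\to\infty$ and $k/\sqrt n\to\infty$. For $0<a<2$ it takes $k$, $n-k$ and $M$ asymptotically proportional to $n$.

**Theorem 5.** *Under Condition S2, $r^*\{\mathcal P_a(M)\}/r_a(k,M)\to1$. In particular, with unrestricted non-compliers,*

$$r^*(\mathcal P)=\{1+o(1)\}\left\{2\nu K(\sigma,h)\,\frac nk\sqrt{\frac{n-k}{n_0n_1}}\right\}^{1/2}.\tag{6}$$

By Theorem 3, the interval (5) attains this half-length when $\theta=1-a/2$ and $\gamma_n$ grows slowly. For $0<a<2$, the rate $n^{-1/(4-a)}$ is strictly faster than the lower bound $n^{1/a-1}$ for the Wald estimator. For example, with a bounded first moment the optimal rate is $n^{-1/3}$, while the Wald estimator need not be consistent.

The proof shows where the cost comes from. If $N$ never-takers share a distant outcome, randomization perturbs their count in each arm by about $\sqrt N$. About $\sqrt N$ compliers can then have that control outcome without being noticed. Homogeneous effects would force these compliers to show up in the treated arm. With heterogeneous effects they can sit at the end of a ladder of compliers, each moved one rung by treatment. Reversing the direction of all these moves can be arranged to change the observed distributions only at the far end of the ladder. Geometrically spaced rungs give the constant $K$.

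The lower bounds use no always-takers, and their proofs condition on the assignment. They therefore also hold under one-sided non-compliance, with any fixed covariates, and under rerandomization with the same $n_1$.

## 5 Illustration with the Design of a Job Training Experiment

The JOBS II experiment analyzed by Zhong et al. (2023) has $n_1=600$, $n_0=299$ and an estimated fraction of compliers of $0.62$. We evaluate (6) for this design with $k=557$. The table also gives the distance $2K/r_0$ from the bulk of the compliers at which the proof places the never-takers.

| Bound $h$ | Half-length $r_0$ | Distance of never-takers |
|---|---|---|
| $\sigma/2$ | $0.37\sigma$ | $2.6\sigma$ |
| $\sigma$ | $0.49\sigma$ | $3.5\sigma$ |
| $\sqrt2\sigma$ or more | $0.53\sigma$ | $3.8\sigma$ |

For comparison, the Wald interval has half-length about $0.22\sigma$ when the adjusted outcomes have standard deviation $\sigma$ in both arms. These figures are leading asymptotic terms and are not an analysis of the JOBS II outcome, which is bounded. They indicate that, at this sample size, the least favorable never-takers need not be extreme.

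## 6 Discussion

Dropping homogeneous effects leaves the rate of estimation unchanged when the non-compliers have a bounded second moment. Under any weaker moment bound it slows the rate, and the smoothed Wald estimator attains the best possible constant.

The interval (5) needs bounds $\sigma$ and $h$, and Theorem 4 shows that the data cannot replace the latter. One can report the interval over a range of $h$, or take $K=\sigma^2$, which allows any heterogeneity. Its coverage guarantee is asymptotic, and we have not optimized the constants in the finite sample theorems. When the conditions of Zhong et al. (2023) are known to hold, their interval is asymptotically shorter.

## Supplementary Material: Conditions for Theorems

In both conditions $\sigma$ and $h$ are fixed, with $0<h\le2\sigma$, and $n\to\infty$.

**Condition S1.** (1) $\sigma_{co}\le\sigma$ and $h_{co}\le h$. (2) $\gamma_n\to\infty$ and $n_{co}^2/(\gamma_nn)\to\infty$.

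**Condition S2.** Either (1) $a=0$, $M=n-k\to\infty$ and $k/\sqrt n\to\infty$; or (2) $a\in(0,2)$ is fixed, $k/n$ has a limit in $(0,1)$, and $M/n$ has a limit in $(0,\infty)$.

## S.1 Propositions and Their Proofs

Write $\rho_L(y)=y-\psi_L(y)$, so that $0\le\rho_L'(y)\le|y|/L$.

**Proposition S1.** *Let $\sigma,h\ge0$. If $\operatorname{ave}(x_i^2+y_i^2)/2\le\sigma^2$ and $\operatorname{ave}(x_i-y_i)^2\le h^2$, then*

$$\operatorname{ave}|\rho_L(x_i)-\rho_L(y_i)|\le K(\sigma,h)/L\le\sigma h/L.$$

### S.1.1 Proof of Proposition S1

For $u,v\ge0$, let

$$\kappa(u,v)=K(\sqrt u,\sqrt v)=\max_{0\le t\le\min(v,4u)}\sqrt{t(u-t/4)}.$$

This function is nondecreasing in both arguments. It is concave, because it is a partial maximum of a concave function over a convex set. Integrating the bound on $\rho_L'$ gives

$$L|\rho_L(x)-\rho_L(y)|\le\tfrac12\big|x|x|-y|y|\big|=\kappa\{(x^2+y^2)/2,(x-y)^2\}.$$

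The equality follows from the first line of (2) if $xy\ge0$, and from the second if $xy<0$. Jensen's inequality gives the first claim, and $K\le\sigma h$ follows from (2). ∎

Let $\xi_i=Z_i-\pi_1$, and define signed measures on the real line by

$$\Delta_w(S)=\frac{2w-1}{n_{co}}\left[\frac1{\pi_w}\sum_{i\in\mathcal C}\xi_iI\{b_i(w)\in S\}+\frac1{\pi_0\pi_1}\sum_{i\in\mathcal N:\,W_i=w}\xi_iI(b_i\in S)\right].$$

We call the two terms the complier part and the non-complier part. For any function $f$ and $Q_i=I(W_i=w)f(Y_i-\mu_w)$, substituting $Z_i=\pi_1+\xi_i$ gives

$$(2w-1)\,\widehat\tau_Q/p_{co}=\operatorname{ave}f\{b_i(w)\}+\int f\,d\Delta_w.\tag{S1}$$

Put $\delta=\max_w\sup_S|\Delta_w(S)|$, where $S$ ranges over all intervals, bounded or not. Put $X(L)=\max_w|\int\psi_L\,d\Delta_w|$. Taking $f=1$ in (S1) shows that $|\widehat\tau_W/p_{co}-1|\le\delta$. Below, $\|\cdot\|_2$ is the root mean square over the randomization.

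**Proposition S2.** *There are random variables $U,U'$ such that, for all $L$ and $w$, the complier and non-complier parts of $\int\psi_L\,d\Delta_w$ are at most $U$ and $LU'$ in absolute value. Moreover,*

$$\|\delta\|_2\le\frac{C\sqrt n}{n_{co}},\qquad\|U\|_2\le\frac{C\sigma_{co}}{\sqrt{n_{co}}},\qquad\|U'\|_2\le\frac{C\sqrt{n_{nc}}}{n_{co}}.$$

### S.1.2 Proof of Proposition S2

We first recall a maximal inequality for negatively associated variables (cf. Matuła, 1992). Label any fixed list of distinct units $1,\dots,m$, and let $x_1,\dots,x_m\ge0$. Then

$$\Big\|\max_{j\le j'}\Big|\sum_{i=j}^{j'}x_i\xi_i\Big|\Big\|_2\le\Big(\sum_ix_i^2\Big)^{1/2}.\tag{S2}$$

To see this, put $T_{m+1}=0$ and $T_j=\max(0,x_j\xi_j+T_{j+1})$, so that $T_1$ is the largest partial sum, including the empty one. The variable $T_{j+1}$ is nondecreasing in the assignments of units other than $j$. Their treated set given $Z_j=1$ can be coupled to be a subset of their treated set given $Z_j=0$. Hence $E(\xi_jT_{j+1})\le0$ and $ET_j^2\le x_j^2/4+ET_{j+1}^2$. The same argument applies to $-\xi_i$. Every block sum is a difference of two partial sums, which proves (S2).

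Order the units in each part of $\Delta_w$ by their values of $b$. An interval then selects a block, so (S2) with $x_i=1$ bounds $\|\delta\|_2$. Next,

$$\psi_L(y)=\int_0^L(1-t/L)\{I(y>t)-I(y<-t)\}\,dt.\tag{S3}$$

We may therefore take $U'$ to be the analogue of $\delta$ for the non-complier parts, and (S2) bounds its norm.

Finally, $\psi_L(y)=y\,\phi(|y|)$ for a nonincreasing function $\phi$ with values in $[0,1]$. Thus $\psi_L(y)=\int_0^1yI\{\phi(|y|)>t\}\,dt$ is a mixture of functions $yI(y\in S)$ with $S$ an interval. Apply (S2) with $x_i=|b_i(w)|$, separately to the positive and the negative values. This gives a bound $U$ that does not depend on $L$ and has the stated norm. ∎

**Proposition S3.** *Suppose $\delta\le1/8$, $L>0$ and $L\ge16\sigma_{co}$. Let $e_w=\widehat\mu_w(L)-\mu_w$, $\bar e=\max_w|e_w|$ and $\beta(L)=\operatorname{ave}[\rho_L\{b_i(0)\}-\rho_L\{b_i(1)\}]$. Then*

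$$\bar e\le\min\{L/4,\ 2\sigma_{co}^2/L+2X(L)\},\tag{S4}$$

$$|\widehat\tau(L)-\tau|\le2\sigma_{co}h_{co}/L+4X(L)+\delta\sigma_{co},\tag{S5}$$

$$\Big|\widehat\tau(L)-\tau-\beta(L)-\int\psi_L\,d(\Delta_1-\Delta_0)\Big|\le2\bar e\Big(\delta+\frac{2\sigma_{co}+\bar e}{L}\Big).\tag{S6}$$

### S.1.3 Proof of Proposition S3

Write $\sigma,h,X$ for $\sigma_{co},h_{co},X(L)$. By (S1), $e_w$ is a root of $f_w+d_w$, where

$$f_w(t)=\operatorname{ave}\psi_L\{b_i(w)-t\},\qquad d_w(t)=\int\psi_L(y-t)\,d\Delta_w(y).$$

By (S3), $|d_w|\le L\delta\le L/8$. Since $\psi_L'(y)=\int_0^1I(|y|<Lu)\,du$, we also have $|d_w'|\le\delta$.

The function $f_w$ is nonincreasing, and $|f_w(0)|=|\operatorname{ave}\rho_L\{b_i(w)\}|\le\sigma^2/L\le L/256$. For $|t|\le L/4$,

$$-f_w'(t)\ge1-(\sqrt2\sigma+|t|)/L\ge5/8.$$

It follows that $|f_w(t)|>L/8$ for $|t|\ge L/4$, so every root lies in $(-L/4,L/4)$. On that interval $(f_w+d_w)'\le-1/2$, which gives (S4).

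Because $\operatorname{ave}b_i(w)=0$, the equation for the root reads

$$e_w=d_w(e_w)-\operatorname{ave}\rho_L\{b_i(w)-e_w\}.\tag{S7}$$

Replacing $e_w$ by zero on the right changes the first term by at most $\delta\bar e$, and the second by at most $\bar e(\sqrt2\sigma+\bar e)/L$. This proves (S6).

For (S5), put $e=e_1-e_0$. Subtract the two equations (S7), and apply Proposition S1 to $b_i(1)-e_1$ and $b_i(0)-e_0$:

$$|e|\le2X+2\delta\bar e+(\sigma+\bar e)(h+|e|)/L.$$

We have $(\sigma+\bar e)/L\le5/16$, $\bar e\le\sigma/8+2X$ and $h/L\le1/8$. Therefore

$$\tfrac{11}{16}|e|\le\tfrac{11}4X+\tfrac98\sigma h/L+\tfrac14\delta\sigma,$$

which implies (S5). ∎

## S.2 Proofs of Theorems

### S.2.1 Proof of Theorem 1

By Chebyshev's inequality, with probability at least $1-\alpha/2$, each of $\delta,U,U'$ is at most $(6/\alpha)^{1/2}$ times its bound in Proposition S2. For $A$ large enough, $\delta\le1/8$ on this event. Substitute $X(L)\le U+LU'$ into (S5), and use $n_{co}^{-1/2}\le\sqrt n/n_{co}$. ∎

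### S.2.2 Proof of Theorem 2

The statistic $\widehat n_{nc}$ is the sum of $Z_i/\pi_1$ over never-takers and $(1-Z_i)/\pi_0$ over always-takers. It lies in $[0,n_{nc}/\lambda]$ and has mean $n_{nc}$. By (S2), its variance is at most $Cn_{nc}$. With probability at least $1-\alpha/2$, we thus have $n_{nc}\le\widehat n_{nc}+C\sqrt{n_{nc}}$, and so $n_{nc}+1\le C(\widehat n_{nc}+1)$.

Intersect this event with the event in the proof of Theorem 1. On the intersection, $c\epsilon\le\widehat\epsilon\le C\epsilon$, where $\epsilon=(n_{nc}+1)^{1/2}/n_{co}$. Put

$$L_0=\max\left\{16\sigma_{co},\ \Big(\frac{\sigma_{co}h_{co}}{\epsilon}\Big)^{1/2},\ \frac{\sigma_{co}\sqrt n}{n_{co}\epsilon}\right\}.$$

For $L\ge L_0$, the right side of (4) is at most $CL\epsilon$. If $A'$ is large enough, $\tau\in I_j$ whenever $2^j\ge L_0$.

If $\sigma_{co}=0$, this gives $\widetilde\tau=\tau$. Otherwise, take $J$ with $L_0\le2^J<2L_0$. Both $\tau$ and $\widetilde\tau$ belong to $I_J$, so $|\widetilde\tau-\tau|\le CL_0\epsilon$. Finally, $\epsilon\le\sqrt n/n_{co}$ and

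$$\sigma_{co}h_{co}\epsilon\le\sigma_{co}h_{co}\sqrt{n_{nc}}/n_{co}+2\sigma_{co}^2/n_{co}.$$

Hence $L_0\epsilon\le CR(n_{co},\sigma_{co},h_{co})$. ∎

### S.2.3 Proof of Theorem 3

Define the nonrandom functions

$$v(L)^2=\sum_{i\in\mathcal N}\psi_L(b_i)^2,\qquad V(L)=v(L)^2+\gamma_nn\sigma^2,\qquad s(L)^2=\frac{V(L)}{n_0n_1p_{co}^2}.$$

Let $L_n$ solve $\theta\nu Ls(L)=K$. Put $s_n=s(L_n)$ and

$$\bar r_n=(1+\theta)\nu s_n=\frac{(1+\theta)K}{\theta L_n}.$$

The proof has three parts.

**Part 1: bounds on $\bar r_n$.** Write $\epsilon_a=\{M_a/(n_0n_1)\}^{1/2}/p_{co}$ and $r_a=r_a(n_{co},M_a)$. If $M_a=0$, then $\bar r_n\le g_n$. Otherwise $r_a$ solves $r=\nu\epsilon_a(2K/r)^{1-a/2}$.

For $a=2-2\theta$, differentiation shows that $\psi_L(y)/y^{a/2}$ is maximized over $y>0$ at $y_*=2\theta L/(1+\theta)$. The maximum is $y_*^\theta/(1+\theta)$. At $L=L_n$ we have $y_*=2K/\bar r_n$, so

$$\bar r_n\le\nu\epsilon_a(2K/\bar r_n)^\theta+g_n.$$

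If $\bar r_n\ge r_a$, the first term on the right is at most $r_a$. Hence $\bar r_n\le r_a+g_n$.

If $\theta=1$, then $L_n=2K/\bar r_n$. For every $a\in[0,2]$ we have $|\psi_L(y)|\le|y|^{a/2}L^{1-a/2}$, and the same argument gives $\bar r_n\le2r_a+g_n$.

For any $\theta$, the bound $v(L)\le L\sqrt n$ gives $\bar r_n\le O(\sqrt n/n_{co})/\bar r_n+g_n$. Condition S1 then implies $\bar r_n\to0$ and $L_n\to\infty$.

**Part 2: the estimated scale.** By Proposition S2, $\delta=o_p(1)$. When $\delta\le1/8$, (S4) gives $|\widehat\mu_w(16\sigma)-\mu_w|\le4\sigma$. Since $\psi_L$ is 1-Lipschitz and $\psi_L(0)=0$,

$$\sup_L\Big|\Big\{\sum_{i=1}^n\psi_L(\widehat b_i)^2\Big\}^{1/2}-v(L)\Big|\le(4+\sqrt2)\sigma\sqrt n.$$

Because $\gamma_n\to\infty$, it follows that $\sup_L|\widehat s(L)/s(L)-1|=o_p(1)$. As $s$ is nondecreasing, $\widehat L/L_n\to1$ in probability. Also $\widehat r/\bar r_n=L_n/\widehat L$. With Part 1, this proves statements 2 and 3.

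**Part 3: coverage.** The non-complier part of $\int\psi_L\,d(\Delta_1-\Delta_0)$ is

$$H(L)=\frac1{n_{co}\pi_0\pi_1}\sum_{i\in\mathcal N}\xi_i\psi_L(b_i).$$

For fixed numbers $x_1,\dots,x_n$,

$$\operatorname{Var}\Big(\sum_i\xi_ix_i\Big)=\frac{n\pi_0\pi_1}{n-1}\sum_i(x_i-\bar x)^2.$$

Therefore $\operatorname{Var}H(L)\le ns(L)^2/(n-1)$.

We have $|L\,\partial_L\psi_L(y)|=\min(y^2,L^2)/(2L)\le|\psi_L(y)|$. Consequently $\|LH'(L)\|_2\le\sqrt2\,s(L)$, and $s(tL)\le ts(L)$ for $t\ge1$. Integrating gives, for $1<t\le2$,

$$E\sup_{L_n/t\le L\le tL_n}|H(L)-H(L_n)|\le Cs_n\log t.$$

By Part 2, $H(\widehat L)=H(L_n)+o_p(s_n)$. The same bounds hold separately for always-takers and never-takers. Also $U=o_p(s_n)$, because $s_n\ge\sigma\sqrt{\gamma_nn}/n_{co}$. Thus $X(\widehat L)=O_p(s_n)$. Since $1/L_n=\theta\nu s_n/K$, (S4) gives $\bar e=O_p(s_n)$ at $L=\widehat L$.

The bound $|\beta'(L)|\le\sigma^2/L^2$ gives $\beta(\widehat L)=\beta(L_n)+o_p(s_n)$. Now (S6) and Proposition S1 yield

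$$\widehat\tau(\widehat L)-\tau=\beta(L_n)+H(L_n)+o_p(s_n),\qquad|\beta(L_n)|\le K/L_n=\theta\nu s_n.\tag{S8}$$

We use the following central limit theorem (Hájek, 1960; Li and Ding, 2017, Theorem 1). If $\pi_0,\pi_1\ge\lambda$ and $\max_i(x_i-\bar x)^2/\sum_i(x_i-\bar x)^2\to0$, then $\sum_i\xi_ix_i$ divided by its standard deviation converges to $N(0,1)$.

Take any subsequence along which $\operatorname{Var}H(L_n)/s_n^2\to t^2\in[0,1]$. If $t=0$, then $H(L_n)=o_p(s_n)$. If $t>0$, let $x_i=I(i\in\mathcal N)\psi_{L_n}(b_i)$. Then $\max_i(x_i-\bar x)^2\le L_n^2$ and $\sum_i(x_i-\bar x)^2\sim t^2V(L_n)$, while

$$\frac{L_n^2}{V(L_n)}=\frac{K^2n_0n_1p_{co}^2}{\theta^2\nu^2V(L_n)^2}=O(\gamma_n^{-2}).$$

In both cases $H(L_n)/s_n$ converges to $N(0,t^2)$. Combining this with (S8) and $\widehat r=(1+\theta)\nu s_n+o_p(s_n)$ proves statement 1. ∎

### S.2.4 Proof of Theorem 4

The upper bound follows from Theorem 2 at level $\alpha/2$ and the monotonicity of $R$. The lower bound in statement 1 follows from statement 2, applied to $T\pm r$.

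**Reduction.** Put $\eta=\alpha/11$ and $N=n-k$. We generate a finite population by drawing $n$ units independently from a law $\Pi_0$ or $\Pi_1$. Under both laws, a unit is a complier with probability $p=k/(k+\eta N)$ and a never-taker with probability $q=1-p$. Thus $k/n\le p\le k/(\eta n)$ and $q\ge\eta N/n$. For $N\ge1$, Chebyshev's inequality gives

$$\Pr(n_{co}<k)\le\frac{\eta n}{(1-\eta)^2kN}\le3\eta.$$

For $N=0$, this probability is zero. Suppose that for some $r>0$:

- (a) all individual effects are zero under $\Pi_0$;
- (b) with probability at least $1-5\eta$, the population lies in $\mathcal P$ and, under $\Pi_1$, also has $\tau\ge r$;
- (c) the law of $(W(1),Y(1))$ is the same under both, and the $\chi^2$ divergence of the law of $(W(0),Y(0))$ under $\Pi_1$ from that under $\Pi_0$ is at most $2\eta^2/n$.

Given the assignment, the observations are independent. Kullback–Leibler divergence is at most $\chi^2$ divergence, so by Pinsker's inequality the two laws of the data are within $\eta$ in total variation.

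Consider an interval with coverage at least $1-\alpha$ on $\mathcal P$. Its upper endpoint is at least $r$ with probability at least $1-\alpha-5\eta$ under $\Pi_1$, and hence at least $1-\alpha-6\eta$ under $\Pi_0$. Under $\Pi_0$, with probability at least $1-\alpha-5\eta$, the population lies in $\mathcal P$ and the lower endpoint is at most zero. Both events occur with probability at least $1-3\alpha$. So at some fixed population in $\mathcal P$ with zero effects, the length is at least $r$ with probability at least $1-3\alpha$.

**The first term of $R$.** Let $\sigma_0^2=\eta\sigma^2$ and $r=\eta^2\sigma_0\sqrt n/k\le\sigma_0$. Under $\Pi_0$, let $Y(1)=Y(0)\sim N(0,\sigma_0^2)$, independently of type. Under $\Pi_1$, subtract $r$ from the compliers' control outcomes. Then $h_{co}=0$, and Markov's inequality gives $\Pr(n_{co}\ge k,\sigma_{co}>\sigma)\le\eta$. The divergence in (c) is

$$p^2(e^{r^2/\sigma_0^2}-1)\le2p^2r^2/\sigma_0^2\le2\eta^2/n.$$

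Thus (a)–(c) hold. This proves statement 2 if the first term of (1) is at least the second, or if $\sqrt N<4/\eta^3$, since then $R\le C\sigma\sqrt n/k$.

**The second term of $R$.** In the remaining case, $u=\sqrt N/k$ satisfies $h>\sigma u>0$. Set

$$J=\lceil\sigma/h\rceil\le3\sigma/h,\qquad m=\eta^2\sqrt N/n,\qquad D^2=\frac{\sigma^2}{2\eta^2Ju}.$$

Then $Jm\le3\eta^2k/n\le p$. Give never-takers the outcomes $0$ and $-D$ with equal probabilities. For each $j=1,\dots,J$, let a unit be, with probability $m$, a complier with

$$Y(1)=-\frac{(j-1)D}{J},\qquad Y(0)=\begin{cases}Y(1)&\text{under }\Pi_0,\\ -jD/J&\text{under }\Pi_1.\end{cases}$$

All other compliers have both outcomes zero. The treated laws agree. The control laws differ by a transfer of mass $m$ from $0$ to $-D$, so the divergence is at most $4m^2/q\le4\eta^3/n$. This gives (c).

The number $Q$ of units of these $J$ kinds is binomial, with mean $EQ=J\eta^2\sqrt N\ge4/\eta$. By Chebyshev's and Markov's inequalities, with probability at least $1-5\eta$,

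$$k\le n_{co}\le k/\eta^2\quad\text{and}\quad EQ/2\le Q\le2EQ.$$

On this event $\sigma_{co}^2\le QD^2/k\le\sigma^2$ and $h_{co}^2\le QD^2/(J^2k)\le h^2$. Under $\Pi_1$ we also have

$$\tau=\frac{QD}{Jn_{co}}\ge\frac{\eta^4uD}{2}\ge\frac{\eta^3}{5}\sqrt{\sigma hu}.$$

This gives (b) and completes the proof of statement 2.

**Few compliers.** Suppose $k\le\eta^2\sqrt n/2$. Use the last construction with $J=1$, $m=p$ and an arbitrary $D>0$. Then $\sigma_{co}=h_{co}=0$, and $\tau=D$ under $\Pi_1$. Since $p\le\eta/(2\sqrt n)$ and $q\ge1/2$, the divergence is at most $4p^2/q\le2\eta^2/n$. Letting $D\to\infty$ proves statement 3. ∎

### S.2.5 Proof of Theorem 5

Write $r=r_a(k,M)$. Under Condition S2, $r\to0$ and $rk/\sqrt n\to\infty$. In case (1), this holds because $r^2$ has order $\sqrt{n-k}/k$ and $k\sqrt{n-k}/n\to\infty$. In case (2), $r$ has order $n^{-1/(4-a)}$.

**Part 1: upper bound.** Take $\theta=1-a/2$ and $\gamma_n=rk/\sqrt n$. Every sequence of populations in $\mathcal P_a(M)$ satisfies Condition S1, with $g_n=o(r)$ and $r_a(n_{co},M_a)\le r$. The conclusions of Theorem 3 therefore hold uniformly over the class.

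Fix $\eta>0$, and apply that theorem at a level $\alpha'<\alpha$ close enough to $\alpha$. The error exceeds $(1+\eta)r$ on each side with probability at most $\alpha'/2+o(1)$. Hence $r^*\le(1+\eta)r$ for large $n$.

**Part 2: two laws for the lower bound.** Replacing $h$ by $\min(h,\sqrt2\sigma)$ leaves $K$ unchanged and does not enlarge the class. We may thus assume $h\le\sqrt2\sigma$. Put

$$u=\sqrt{\sigma^2-h^2/4},\qquad\zeta=\frac{u-h/2}{u+h/2}\in[0,1).$$

Let $\ell_0=1$, $\ell_j=\zeta^j$ for $1\le j<J$, and $\ell_J=0$. As $J\to\infty$,

$$K\sum_{j<J}(\ell_j^2+\ell_{j+1}^2)\to K\frac{1+\zeta^2}{1-\zeta^2}=\sigma^2,\qquad2K\sum_{j<J}(\ell_j-\ell_{j+1})^2\to2K\frac{1-\zeta}{1+\zeta}=h^2.\tag{S9}$$

Fix $\eta\in(0,1/2)$. Then fix $J$ so that the two left sides, multiplied by $1-\eta$, are strictly below $\sigma^2$ and $h^2$. Define

$$D=\frac{2K}{r},\qquad N=\frac{M}{D^a},\qquad q=\frac{(1-\eta)N}{n},\qquad m=(1-\eta)\nu\sqrt{\frac{N}{n_0n_1}}.$$

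We have $N\to\infty$, with $N=n-k$ in case (1) and $N=o(n)$ in case (2). It follows that $nm\to\infty$ and $m/q\to0$. By (3),

$$\frac{nm}{k}=(1-\eta)\frac rD,\qquad\frac{n_0n_1m^2}{nq}=(1-\eta)\nu^2.\tag{S10}$$

Under the law $\Pi_+$, a unit is a complier with probability $p=\{k+\min(k,n-k)^{2/3}\}/n$, and is otherwise a never-taker. Outcomes are specified by the following unconditional probabilities.

- For $j=0,\dots,J-1$, with probability $m$, the unit is a complier of kind $j$. Its outcomes $(Y(0),Y(1))$ are $(-D\ell_j,-D\ell_{j+1})$ if $j$ is even, and $(D\ell_{j+1},D\ell_j)$ if $j$ is odd.
- With probabilities $(q+\pi_0m)/2$ and $(q-\pi_0m)/2$, the unit is a never-taker with outcome $D$ and $-D$, respectively.
- All other units have both outcomes zero.

For large $n$, we have $Jm\le p$ and $m\le q\le1-p$, so this is a probability law. Let $\Pi_-$ be its image when all outcomes change sign. Draw the $n$ units independently from one of the two laws.

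**Part 3: the populations lie in the class.** The variance of $n_{co}$ is at most $2\min(k,n-k)$. Hence $\Pr(n_{co}\ge k)\to1$ and $n_{co}/k\to1$ in probability. Each kind of complier occurs $nm\{1+o_p(1)\}$ times, and $nmD^2/k=2K(1-\eta)$ by (S10). Bounding variances by second moments and using (S9), we get $\sigma_{co}\le\sigma$ and $h_{co}\le h$ with probability tending to one.

In case (1), the constraint on $M_0$ is $n_{co}\ge k$. In case (2), $\mu_0=O_p(r)=o_p(1)$, so

$$M_a\le\{1+o_p(1)\}nq(D+|\mu_0|)^a+n|\mu_0|^a=\{1-\eta+o_p(1)\}M.$$

The population therefore lies in $\mathcal P_a(M)$ with probability tending to one.

Under $\Pi_+$, a complier of kind $j$ has effect $D(\ell_j-\ell_{j+1})$. These effects sum to $D$ over $j$. By (S10),

$$\tau=\pm\{1-\eta+o_p(1)\}\,r\quad\text{under }\Pi_\pm.\tag{S11}$$

**Part 4: the laws are hard to distinguish.** For $1\le j<J$, the values $D\ell_j$ and $-D\ell_j$ occur in the same arm with the same probability, through kinds $j-1$ and $j$. The observed distributions under $\Pi_+$ are thus symmetric in $Y$, except at $(W,Y)=(0,\pm D)$.

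In the treated arm, these two cells have total probability $q$, and their probabilities differ by $\pi_0m$. In the control arm, they have total probability $q+m$, and differ by $\pi_1m$. The law $\Pi_-$ exchanges the two cells.

Given the assignment, the log likelihood ratio $\Lambda$ of $\Pi_+$ to $\Pi_-$ is a sum of independent terms. In an arm with total $t$ and difference $d$, each term is zero or $\pm\log\{(t+d)/(t-d)\}$. Since $d/t\to0$, the terms are uniformly small. Under $\Pi_+$, each has mean $\{2+o(1)\}d^2/t$ and variance $\{4+o(1)\}d^2/t$.

Put $\nu_\eta=\nu\sqrt{1-\eta}$. By (S10), the identity $n_1\pi_0^2+n_0\pi_1^2=n_0n_1/n$ and the Lindeberg theorem,

$$\Lambda\xrightarrow{d}N(\pm2\nu_\eta^2,\,4\nu_\eta^2)\quad\text{under }\Pi_\pm,$$

where the statement for $\Pi_-$ follows by symmetry. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\nu_\eta)-o(1)$, where $\Phi$ is the standard normal distribution function. Note that $2\Phi(-\nu_\eta)>\alpha$.

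Suppose $r^*<(1-2\eta)r$ along a subsequence, and let $T$ be an estimator achieving half-length $(1-2\eta)r$. By Part 3 and (S11), the test that chooses $\Pi_+$ when $T>0$ has error probabilities summing to at most $\alpha+o(1)$. This is a contradiction. Hence $\liminf r^*/r\ge1-2\eta$, and letting $\eta\to0$ completes the proof. ∎
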